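\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[bookmarks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Fbar}{\overline{F}}

\begin{document}

\title{One Equation for Equilibrium Arrivals to a Queue with Order Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A known number of customers choose when to join a first come first served queue with one exponential server. Each pays linearly for her waiting time and for the number of customers who precede her. Ravner characterized the symmetric Nash equilibria of this game, with and without a closing time and with and without arrivals before the opening. We give a short proof that covers the four cases together and needs no assumption on the support: the equilibrium distribution function is an affine function of the server's expected busy time, cut off from below by a constant. The same equation yields existence and uniqueness of the symmetric equilibrium by a contraction argument. When the support is unbounded, it also gives the limit of the hazard rate that Ravner observed numerically.
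\end{abstract}

\section{Introduction}\label{sec_intro}
A passenger on a bus with free seating wants to board before the others, but does not want to stand in line for long. Glazer and Hassin \cite{GH1983} introduced the game of choosing an arrival time to a stochastic queue when only waiting is costly. Ravner \cite{R2014} added a penalty for every customer who arrives earlier. His main result, Theorems 3.1--3.3 of \cite{R2014}, describes the support, the cost, the atom at the opening and the density of a symmetric equilibrium for any number of customers.

The argument in \cite{R2014} follows the usual route for such games. It restricts attention to supports that are locally finite unions of intervals and points, determines the shape of the support in each of four regimes, and then differentiates the indifference condition. We reverse this order. The equilibrium conditions can be solved for the distribution function $F$ before anything is known about its support, and the result is
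\begin{equation*}
F(t)=\max\left\{p_0,\ \frac{c_e+\alpha B(t)}{\kappa}\right\}.
\end{equation*}
Here $B(t)$ is the server's expected busy time up to $t$, extended by $B(t)=t$ before the opening, and the other symbols are constants. Since $B$ is continuous and turns out to be strictly increasing, this formula displays the atom, the gap after it, the support and the density all at once. Separate arguments against atoms and gaps are unnecessary, and smoothness is a conclusion rather than an assumption.

We set up the model and prove the formula in the remainder of this section. Section \ref{sec_two} illustrates it with two customers. Section \ref{sec_general} deduces Ravner's characterization, and then gives two further consequences: existence and uniqueness of the symmetric equilibrium, and the exact exponential rate of its tail when the support is unbounded. Section \ref{sec_conclusion} discusses the scope of the method. As in Ravner's three theorems, there are no tardiness costs.

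\begin{remark}
The whole proof of the characterization consists of Lemma \ref{lemma_equation} and the proof of Theorem \ref{theorem_main}, with explicit values substituted in Corollary \ref{cor_values}. It does not depend on the other sections or on any result of \cite{R2014}.
\end{remark}

\subsection{Model}\label{sec_model}
There are $N+1\geq 2$ customers and one server, who opens at time zero and serves in order of arrival, with ties broken uniformly at random. Service times are exponential with rate $\mu$, independent of each other and of the arrival times. A customer pays $\alpha>0$ per unit of time until her service starts, and $\gamma>0$ for each predecessor. Arrivals are accepted until a closing time $T\in(0,\infty]$, and all who arrive are served. The set $I$ of admissible arrival times is $(-\infty,T]$ if \emph{early birds} are allowed and $[0,T]$ if they are not. When $T=\infty$, intervals are open at $T$ and values at $T$ are limits.

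Tag one customer, and let the other $N$ arrive independently according to an arbitrary cdf $F$ on $I$. Let $Q(t)$ be the number of customers present at time $t$ in the system formed by these $N$, and let $S$ be the sum of their service times. Define
\begin{equation*}
\kappa=N\left(\gamma+\frac{\alpha}{\mu}\right),\qquad
B(t)=\begin{cases} t, & t<0,\\ \int_0^t\Prob(Q(s)>0)\,ds, & t\geq 0.\end{cases}
\end{equation*}
The function $B$ is continuous and non-decreasing. For $t\geq 0$ it is the expected work done by time $t$, so by the memoryless property
\begin{equation}\label{eq_balance}
\E Q(t)=NF(t)-\mu B(t),\qquad t\geq 0.
\end{equation}

If the tagged customer arrives at $t$, she has $N(F(t-)+F(t))/2$ predecessors on average. Her wait is the sum of their service times, less the work already done if $t\geq 0$, and plus $-t$ if $t<0$. Her expected cost is therefore
\begin{equation}\label{eq_cost}
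c(t)=\kappa\,\frac{F(t-)+F(t)}{2}-\alpha B(t),\qquad t\in I.
\end{equation}
We call $F$ a (symmetric) \emph{equilibrium} with cost $c_e$ if $c\geq c_e$ on $I$ and $c(\tau)=c_e$ almost surely, where $\tau$ has cdf $F$. In \cite{R2014} equality is required at every point of the support. The proof of Lemma \ref{lemma_equation} shows that the two definitions agree.

As in \cite{R2014}, let $q_p(t)$ be the value of $\E Q(t)$ when each of the $N$ customers arrives at zero with probability $p>0$ and nobody arrives in $(0,t]$. If $S_p$ is the work present at zero, then $q_p(t)=\mu\E(S_p-t)^+$. Hence $q_p$ decreases continuously and strictly from $Np$ to $q_p(\infty)=0$.

\subsection{Preliminary analysis: the equilibrium equation}\label{sec_prelim}

\begin{lemma}\label{lemma_equation}
A cdf $F$ on $I$ is an equilibrium with cost $c_e$ if and only if $c_e>0$ and
\begin{equation}\label{eq_main}
F(t)=\max\{p_0,L(t)\}\ \text{ for all }t\in I,\qquad L(t):=\frac{c_e+\alpha B(t)}{\kappa},
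\end{equation}
where $p_0:=0$ if early birds are allowed and $p_0:=2c_e/\kappa$ if they are not.
\end{lemma}
\begin{proof}
Let $F$ be an equilibrium. By symmetry a customer who plays $F$ has $N/2$ predecessors on average, so $c_e>0$. Without early birds we have $\kappa F(0)/2=c(0)\geq c_e>0$. Zero is then an atom, so equality holds and $F(0)=p_0$. Thus $F\geq p_0$ on $I$ in both cases.

By \eqref{eq_cost}, the inequality $c(t)\geq c_e$ says that $(F(t-)+F(t))/2\geq L(t)$. Hence $F\geq L$ on $I$. Since $L$ is continuous, also $F(t-)\geq L(t)$, unless $t$ is the left endpoint of $I$. So $c(t)=c_e$ forces $F(t)=L(t)$, except at that endpoint, where $F(t)=p_0$. With $M=\max\{p_0,L\}$, we have shown that $F\geq M$ on $I$ and that $F(\tau)=M(\tau)$ almost surely. As $M$ is non-decreasing,
\begin{equation*}
F(t)=\Prob(\tau\leq t)\leq\Prob\big(F(\tau)\leq M(t)\big)\leq M(t).
\end{equation*}
The last step uses $\Prob(F(\tau)\leq x)\leq x$, which holds for every cdf and every $x\geq 0$. This proves \eqref{eq_main}.

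Conversely, assume \eqref{eq_main}. At the left endpoint of $I$, if there is one, the cost is $\kappa p_0/2=c_e$. At every other $t\in I$ the function $F$ is continuous, so $c(t)-c_e=\kappa(F(t)-L(t))\geq 0$. If this inequality is strict, then $L(t)<p_0$, so $F$ is constant near $t$ and $t$ is outside the support.
\end{proof}

\subsection{Related literature}\label{sec_literature}
Hassin and Kleiner \cite{HK2011} studied the model of \cite{GH1983} without early birds, and found the pattern of an atom followed by a gap. Haviv \cite{H2013} and Juneja and Shimkin \cite{JS2013} considered tardiness costs. The latter proved existence and uniqueness through a system of differential equations, and the support assumption of \cite{R2014} comes from their paper. Breinbjerg \cite{B2017} treated general service times and non-linear utilities of the waiting and completion times. Sherzer and Kerner \cite{SK2017} added earliness costs and used a coupling in their uniqueness proof. Haviv and Ravner \cite{HR2021} survey the field and its standard method.

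Several of our ingredients are known. The balance relation \eqref{eq_balance} is used throughout this literature, including \cite{R2014}, where it is differentiated to obtain the density. Its version with ties appears in Ravner and Sakuma \cite[equation (4)]{RS2021}. The closest relative of Lemma \ref{lemma_equation} that we know is the recursion of Sakuma, Masuyama and Fukuda \cite[Theorem 4.1]{SMF2020}, which determines the equilibrium of a discrete-time game from its mass at zero. The idea behind the lemma is that of Skorokhod's reflection problem \cite{S1961}: a non-decreasing function that stays above an obstacle, and grows only when touching it, is determined by the obstacle and its own initial value. The contraction in Section \ref{sec_unique} combines Blackwell's monotonicity and discounting argument \cite{B1965} with Kuiper's distance \cite{K1960}, and is normalized in the manner of relative value iteration in dynamic programming.

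\section{Two customers}\label{sec_two}
Let $N=1$ and allow early birds. Now $\Prob(Q(t)>0)=\E Q(t)$, so \eqref{eq_balance} and \eqref{eq_main} give $B'=c_e/\kappa-\eta B$ on $[0,T]$, where
\begin{equation}\label{eq_eta}
\eta:=\frac{\mu}{1+\frac{\alpha}{\gamma\mu}}.
\end{equation}
Solving with $B(0)=0$ and substituting in \eqref{eq_main}, we find
\begin{equation*}
F(t)=\frac{c_e}{\gamma}\left(1-\frac{\alpha}{\alpha+\gamma\mu}\,e^{-\eta t}\right),\qquad t\in[0,T].
\end{equation*}
The mass $F(0)$ is spread uniformly over $[-c_e/\alpha,0]$, and $F(T)=1$ determines $c_e$. These are the solutions in Theorems 2.1 and 2.3 of \cite{R2014}.

\section{Any number of customers}\label{sec_general}
For general $N$ there is no need to compute $B$. It suffices to see where the two terms in \eqref{eq_main} cross, and to evaluate the equation at $T$.

\begin{theorem}\label{theorem_main}
Let $N\geq 1$ and $T\in(0,\infty]$, and let $F$ be an equilibrium with cost $c_e$.

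\medskip\noindent With early birds:
\begin{itemize}
\item[(1)] $F$ has a density $f$ with support $[t_a,T]$, where $t_a=-c_e/\alpha<0$, and
\begin{equation*}
f(t)=\frac{\alpha\mu}{N(\alpha+\gamma\mu)},\qquad t\in[t_a,0).
\end{equation*}
\end{itemize}
Without early birds:
\begin{itemize}
\item[(2)] There is an atom of size $p_0=2c_e/\kappa>0$ at zero, and $p_0=1$ if and only if
\begin{equation}\label{eq_threshold}
\frac{N}{2}\left(1-\frac{\gamma\mu}{\alpha}\right)\leq q_1(T).
\end{equation}
\item[(3)] If $p_0<1$, the remaining mass has a density $f$ with support $[t_e,T]$, where $t_e\in(0,T)$ is the unique solution of
\begin{equation}\label{eq_te}
\frac{\kappa p_0}{2}=N\gamma p_0+\frac{\alpha}{\mu}\,q_{p_0}(t_e).
\end{equation}
\end{itemize}
In both cases, unless $p_0=1$, and with $t_e:=0$ when early birds are allowed:
\begin{itemize}
\item[(4)] The density satisfies
\begin{equation}\label{eq_density}
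f(t)=\frac{\alpha\big(1-\Prob(Q(t)=0)\big)}{N\left(\frac{\alpha}{\mu}+\gamma\right)},\qquad t\in[t_e,T).
\end{equation}
\item[(5)] The cost is $c_e=N\gamma$ if $T=\infty$, and $c_e>N\gamma$ if $T<\infty$.
\end{itemize}
Conversely, a cdf on $I$ is an equilibrium if it has the form given in (1) and (4) for some $t_a<0$ (with early birds), or in (3) and (4) for some atom $p_0\in(0,1)$ at zero (without them).
\end{theorem}
\begin{proof}
\emph{Support and density.} By \eqref{eq_main}, $F(0)>0$. A customer who has arrived by time zero and needs more than $t$ units of service is present at $t$, so $\Prob(Q(t)>0)\geq F(0)e^{-\mu t}>0$ for $t\geq 0$. Hence $L$ is strictly increasing. Thus $F$ equals $p_0$ until $L$ reaches $p_0$, and equals $L$ from then on.

With early birds the crossing is at $-c_e/\alpha$. Without them $L(0)=p_0/2<p_0$, and if $p_0<1$ then $L(T)=F(T)=1>p_0$, so the crossing is at some $t_e\in(0,T)$. By \eqref{eq_balance}, the equation $L(t_e)=p_0$ is \eqref{eq_te}, whose solution is unique because $q_{p_0}$ is strictly decreasing. After the crossing $F$ has density $L'=\alpha B'/\kappa$. This proves (1), (3) and (4). Conversely, integrating these densities gives back \eqref{eq_main}, with $c_e=-\alpha t_a$ or $c_e=\kappa p_0/2$ respectively.

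\emph{Cost.} Substituting \eqref{eq_balance} into $F=L$ gives
\begin{equation}\label{eq_ce}
c_e=N\gamma F(t)+\frac{\alpha}{\mu}\,\E Q(t),\qquad t\in[t_e,T].
\end{equation}
Take $t=T$. We have seen that $\E Q(T)>0$ for finite $T$, whereas $\E Q(\infty)=0$ because all $N$ customers eventually leave. This proves (5).

\emph{Atom.} The size of the atom is given by Lemma \ref{lemma_equation}. Put $B_1=\E\min\{S,T\}=(N-q_1(T))/\mu$, so that \eqref{eq_threshold} reads $\alpha B_1/\kappa\leq 1/2$. The work done by time $T$ is at most $\min\{S,T\}$, with equality if everyone arrives at zero. Since $L(T)=p_0/2+\alpha B(T)/\kappa$, we get
\begin{align*}
p_0=1\ &\Longrightarrow\ 1\geq L(T)=\tfrac12+\alpha B_1/\kappa,\\
p_0<1\ &\Longrightarrow\ 1=L(T)<\tfrac12+\alpha B_1/\kappa.
\end{align*}
This proves (2).
\end{proof}

The explicit values follow by substituting (5) into (1) and (2), and by using $q_1(0+)=N$ and $q_1(\infty)=0$ in \eqref{eq_threshold}.

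\begin{corollary}\label{cor_values}
With early birds, $t_a=-N\gamma/\alpha$ if $T=\infty$ and $t_a<-N\gamma/\alpha$ if $T<\infty$. Without early birds and with $T=\infty$,
\begin{equation}\label{eq_p0}
p_0=\min\left\{1,\frac{2\gamma}{\gamma+\frac{\alpha}{\mu}}\right\},\qquad
c_e=\min\left\{\frac{N}{2}\left(\gamma+\frac{\alpha}{\mu}\right),\,N\gamma\right\}.
\end{equation}
Without early birds and with $T<\infty$, the condition $\alpha/\mu\leq\gamma$ implies $p_0=1$. It is not necessary, since for any $\alpha,\gamma,\mu$ we have $p_0=1$ when $T$ is small enough.
\end{corollary}

\begin{remark}
Theorem \ref{theorem_main} and Corollary \ref{cor_values} contain all the assertions of Theorems 3.1--3.3 of \cite{R2014}, with one misprint corrected. In the arXiv version, Theorem 3.1(4) omits the factor $2$ in the formula for $p_0$. The indifference equation in its proof and the two customer solution in that paper both agree with \eqref{eq_p0}. Note also that (2) excludes an equilibrium with $p_0<1$ under \eqref{eq_threshold}, which is more than checking that arriving at zero is a best response to itself.
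\end{remark}

\begin{remark}
The process $Q$ is right continuous, and in equilibrium a fixed $t>0$ is almost surely neither an arrival nor a departure time. Hence $\Prob(Q(t)=0)$ is continuous on $[0,T]$, and \eqref{eq_density} is the derivative of $F$ at every point of $[t_e,T)$, from the right at $t_e$.
\end{remark}

\subsection{Existence and uniqueness}\label{sec_unique}
The differential equation \eqref{eq_density} is normally solved by searching for an initial condition that makes $F(T)=1$. Equation \eqref{eq_main} avoids this search.

Let $\mathcal{F}$ be the set of continuous non-decreasing functions $F:[0,T]\to[0,1]$ with $F(T)=1$. We regard each as an arrival distribution under which a customer is present at the opening with probability $F(0)$. This determines the expected busy time on $[0,T]$, which we now denote by $B_F$.

\begin{lemma}\label{lemma_coupling}
If $F,G\in\mathcal{F}$ and $F\leq G+\delta$ for some $\delta\in[0,1]$, then $B_F\leq B_G+N\delta/\mu$ on $[0,T]$.
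\end{lemma}
\begin{proof}
If $V(s)$ is the work that has arrived by time $s$, then the work done by a finite time $t$ is given by the standard formula
\begin{equation}\label{eq_busy}
\min\Big\{t,\ \inf_{0\leq s\leq t}\big(V(s)+t-s\big)\Big\}.
\end{equation}
Indeed, each term is an upper bound. The first is attained if the server is never idle in $[0,t]$, and otherwise we let $s$ tend to the supremum of the idle instants through such instants.

Let $X_1,\dots,X_N$ be the service times and let $U_1,\dots,U_N$ be uniform on $(0,1]$, all independent. The variables $U_i'=U_i-\delta \pmod 1$ are again independent and uniform. We may therefore realize the two input processes as
\begin{equation*}
V_F(s)=\sum_{i=1}^N X_i\ind_{\{U_i\leq F(s)\}},\qquad V_G(s)=\sum_{i=1}^N X_i\ind_{\{U_i'\leq G(s)\}}.
\end{equation*}
If $\delta<U_i\leq F(s)$, then $U_i'\leq G(s)$. So $V_F(s)\leq V_G(s)+Y$ for all $s$, where $Y=\sum_i X_i\ind_{\{U_i\leq\delta\}}$. By \eqref{eq_busy}, the work done under $F$ exceeds the work done under $G$ by at most $Y$, and $\E Y=N\delta/\mu$.
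\end{proof}

\begin{theorem}\label{theorem_unique}
For every $N\geq 1$ and $T\in(0,\infty]$, with or without early birds, there is exactly one symmetric equilibrium.
\end{theorem}
\begin{proof}
Let $\epsilon=0$ with early birds and $\epsilon=1/2$ without them, and put $\rho=\max\{\epsilon,\alpha N/(\mu\kappa)\}$. Since $\gamma>0$, we have $\rho<1$. For $F\in\mathcal{F}$ define
\begin{equation*}
R_F(t)=\max\left\{\epsilon F(0),\ \frac{\alpha B_F(t)}{\kappa}\right\},\qquad
\Psi F(t)=1-R_F(T)+R_F(t).
\end{equation*}
As $B_F\leq N/\mu$, we have $0\leq R_F\leq\rho$, so $\Psi$ maps $\mathcal{F}$ into itself.

By \eqref{eq_main}, an equilibrium satisfies $F=c_e/\kappa+R_F$ on $[0,T]$. Since $F(T)=1$, its restriction to $[0,T]$ is a fixed point of $\Psi$. Conversely, a fixed point satisfies $F=x+R_F$ for a constant $x\geq 1-\rho>0$, and $t=0$ gives $x=(1-\epsilon)F(0)$. This is \eqref{eq_main} on $[0,T]$ with $c_e=\kappa x$. With early birds, \eqref{eq_main} prescribes the extension $F(t)=\max\{0,x+\alpha t/\kappa\}$ to $t<0$. Thus equilibria correspond one to one to fixed points.

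For $F,G\in\mathcal{F}$ let $a=\sup(F-G)$, $b=\sup(G-F)$ and $d(F,G)=a+b$. Because $F(T)=G(T)$, both $a$ and $b$ lie in $[0,1]$. So $d$ is a metric lying between the uniform distance and twice that distance, and $(\mathcal{F},d)$ is complete. Lemma \ref{lemma_coupling} gives
\begin{equation*}
-\rho b\leq R_F-R_G\leq\rho a.
\end{equation*}
Since $\Psi F-\Psi G$ differs from $R_F-R_G$ by a constant, $d(\Psi F,\Psi G)\leq\rho\,d(F,G)$. A contraction of a non-empty complete metric space has exactly one fixed point.
\end{proof}

\subsection{Tail behaviour}\label{sec_tail}
Lemma 3.5 of \cite{R2014} states that the equilibrium has an exponential tail with some rate below $\mu$. The numerical examples there suggest that for every $N$ this rate is the two customer value $\eta$ of \eqref{eq_eta}, but the proof is left open. We now supply one.

\begin{theorem}\label{theorem_tail}
Let $T=\infty$, and suppose that early birds are allowed or that $\alpha/\mu>\gamma$. Let $F$ be the equilibrium, $\Fbar=1-F$ and $h=f/\Fbar$. As $t\to\infty$, the hazard rate $h(t)$ tends to $\eta$, and $e^{\eta t}\Fbar(t)$ tends to a finite positive limit.
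\end{theorem}
\begin{proof}
By Theorem \ref{theorem_main}, $\Fbar>0$ everywhere and $c_e=N\gamma$. Since $\eta=N\gamma\mu/\kappa$, equation \eqref{eq_ce} becomes $\eta\Fbar(t)=\alpha\E Q(t)/\kappa$. Subtracting \eqref{eq_density} yields
\begin{equation}\label{eq_hazard}
\big(\eta-h(t)\big)\Fbar(t)=\frac{\alpha}{\kappa}\,\E\big(Q(t)-1\big)^+,\qquad t\geq t_e.
\end{equation}
Thus $g(t)=e^{\eta t}\Fbar(t)$ is non-decreasing on $[t_e,\infty)$. Before $t_e$ it is at most $e^{\eta t_e}=Kg(t_e)$, where $K=1/\Fbar(t_e)\geq 1$. Hence
\begin{equation*}
\Fbar(t-z)\leq Ke^{\eta z}\,\Fbar(t),\qquad t\geq t_e,\ z\geq 0.
\end{equation*}

No customer stays longer than $Z=S+c_e/\alpha$, which is independent of the arrival times. So two customers can both be present at $t$ only if both arrived after $t-Z$. As $\eta<\mu$, we can choose $r\in(1,2]$ with $r\eta<\mu$. Then $\E e^{r\eta Z}<\infty$, because $S$ is a sum of $N$ independent exponential variables with rate $\mu$. The number of pairs present at $t$ is at least $(Q(t)-1)^+$, so
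\begin{equation*}
\E\big(Q(t)-1\big)^+\leq N^2\,\E\big[\Fbar(t-Z)^2\big]\leq N^2\,\E\big[\Fbar(t-Z)^r\big]
\leq N^2K^r\,\E\big[e^{r\eta Z}\big]\,\Fbar(t)^r.
\end{equation*}
By \eqref{eq_hazard}, $0\leq\eta-h(t)=O(\Fbar(t)^{r-1})$, and therefore $h(t)\to\eta$. It follows that $\Fbar$ decays exponentially. Hence $(\log g)'=\eta-h$ is integrable on $[t_e,\infty)$, and $g$ has a finite positive limit.
\end{proof}

\section{Concluding remarks}\label{sec_conclusion}
With linear waiting and order costs, the symmetric equilibrium is described in all four regimes by the single equation \eqref{eq_main}. Neither its derivation nor its solution requires the Kolmogorov equations of the queue. In fact, the cost formula \eqref{eq_cost}, the two lemmata and Theorem \ref{theorem_unique} use only the mean of the service time, so they hold for any independent and identically distributed positive service times with mean $1/\mu$. The proof of Theorem \ref{theorem_unique} also shows that the iterates of $\Psi$ converge to the equilibrium on $[0,T]$, uniformly and at a geometric rate, from any starting point.

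We have not treated the extension to tardiness costs in Section 3.2 of \cite{R2014}. There the function that takes the place of $L$ need not be monotone, and a further argument is needed to exclude gaps in the support.

\end{document}
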